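# A Dichotomy for Predictive Trace Monitoring against Closed Classes of Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive trace monitoring asks whether an execution can be reordered, by commuting independent events, into a word of a given regular language. Ang and Mathur showed that pattern languages can be monitored in constant space and linear time, whereas regular languages in general need time $n^{k-o(1)}$ on $k$ threads under the Strong Exponential Time Hypothesis (SETH). We identify what separates these behaviours, over fixed finite alphabets.

We first show that all residuals of a regular language have constant-space monitors exactly when boundedly many context switches between independent words suffice to expose every violation. It follows that all inverse morphic images of a language have such monitors, under every independence relation, exactly when the language cannot force two threads into arbitrarily long *lockstep*.

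Our main result applies to every class of regular languages that contains the generalized pattern languages and is closed under intersection, concatenation and inverse morphisms. Either all members have constant-space linear-time monitors, or, for every $k\ge2$ and $\epsilon>0$, some member on $k$ threads needs linear streaming space and, under SETH, cannot be monitored in time $O(n^{k-\epsilon})$. Finally, we show that there is no largest class of the first kind, and that the lockstep criterion is undecidable.

## 1 Introduction

A concurrent program may violate its specification under only a few schedules, so a monitor that inspects just the observed execution will often miss the violation. A *predictive* monitor also considers reorderings of that execution. Ang and Mathur [2024a] studied this task for regular specifications, with reorderings given by Mazurkiewicz trace equivalence. They proved that the $O(n^k)$ algorithm of Bertoni et al. [1989] for $k$ threads is essentially optimal under SETH. They also gave a constant-space streaming algorithm for the *pattern languages* $\Sigma^*a_1\Sigma^*\cdots a_d\Sigma^*$, and proposed looking for larger tractable classes.

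The designer of a specification language therefore faces two questions. What must a specification satisfy to have a constant-space monitor? And if a language goes beyond such specifications, can it retain some efficiency, such as logarithmic space, or quadratic time for any number of threads?

Consider two independent threads with $m$ events each. If some schedule matches the pattern "`close`, then `write`", then a schedule with few context switches does too, because only two events matter. Now let the threads perform $a^m$ and $b^m$, and let the specification be $(ab)^*$. Exactly one schedule matches, and it switches threads after every event. We say that this specification *enforces lockstep*. We show that lockstep, suitably defined, answers both questions.

Context bounding [Qadeer and Rehof 2005] is usually an empirical assumption about bugs. We prove that it is a necessary and sufficient condition: a specification can be monitored in constant space after any fixed prologue and before any fixed epilogue if and only if it is context bounded (Theorem 3.1). Sufficiency rests on an argument of Hashiguchi [1991]. Necessity is the new direction. We then consider all *instances* of a specification, in which each event emits a fixed word of actions atomically. All instances have constant-space monitors exactly when the specification does not enforce lockstep, and it suffices to examine two threads with barriers (Theorem 4.1).

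Our main result (Theorem 5.1) concerns *formalisms*: classes that extend the generalized pattern languages and are closed under intersection, concatenation and instances. If no member enforces lockstep, every member has a constant-space monitor. If one member does, the formalism needs linear streaming space, and under SETH its time exponent on $k$ threads is $k$, the same as for all regular languages. The two behaviours found by Ang and Mathur are thus the only ones a formalism can have. The hard specification is built from the member that enforces lockstep. We do not claim that this member is equally hard by itself.

One might now hope for a single best formalism, or for an algorithm that recognizes the tractable specifications. Neither exists (Theorems 6.1 and 6.2).

Section 2 fixes notation. Sections 3 and 4 give the two characterizations, Section 5 proves the dichotomy, and Section 6 proves the impossibility results. Section 7 discusses related work and Section 8 concludes. Three lemmas are proved in the appendices.

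## 2 Preliminaries

**Executions and Traces.** A *concurrent alphabet* $(\Sigma,I)$ is a finite alphabet with a symmetric, irreflexive independence relation. Executions are words over $\Sigma$. We write $w\equiv w'$ if $w'$ arises from $w$ by swaps of adjacent independent letters. In that case we regard the $i$-th occurrences of a letter in $w$ and in $w'$ as the same event. Dependent events have the same order in both words, so corresponding subsequences are equivalent.

Two words are *independent* if each letter of one is independent of each letter of the other. An alphabet of *$k$ threads* is partitioned into $k$ parts, and two letters are independent exactly when they lie in different parts. A *barrier* is an additional letter that depends on all letters.

**Predictive Monitoring.** A specification is a regular language $L$ of violating executions. Predictive monitoring is the membership problem of
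$$[L]=\{w : w\equiv w' \text{ for some } w'\in L\}.$$
The specification and the concurrent alphabet are fixed. A *constant-space monitor* for $L$ is a deterministic finite automaton for $[L]$. It runs in one pass and in linear time.

**Residuals and Instances.** A *frame* is a pair of words $(x,y)$. It defines the *residual* $L_{x,y}=\{w: xwy\in L\}$. Two words are *syntactically equivalent* if they belong to the same residuals. A regular language has finitely many residuals and syntactic classes. We write $X_L$ for a finite set of representatives of these classes.

An *instance* of $L\subseteq A^*$ is a language $h^{-1}(L)$, where $h:\Sigma^*\to A^*$ is a morphism. An event $e$ emits the word $h(e)$. This word is empty for an irrelevant event, and may have several letters for an atomic block.

**Pattern Languages.** Following Ang and Mathur [2024a], a *generalized pattern language* is a finite union of languages of the forms $\varnothing$, $\{\varepsilon\}$ and $\Sigma^*a_1\Sigma^*\cdots a_d\Sigma^*$ with $d\ge0$.

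## 3 Context Bounding and Constant-Space Monitors

Fix $(\Sigma,I)$. Let $u$ and $v$ be independent. A word $w\equiv uv$ *has $r$ rounds* if $w=u_1v_1\cdots u_rv_r$, where each $u_i$ consists of letters of $u$ and each $v_i$ of letters of $v$. These factors may be empty.

**Definition 1 (Context-Bounded Languages).** $L$ is *$r$-bounded* if the following holds for all independent $u,v$ and all frames $(x,y)$. If $xwy\in L$ for some $w\equiv uv$, then $xwy\in L$ for some $w\equiv uv$ with $r$ rounds.

**Theorem 3.1.** Let $L\subseteq\Sigma^*$ be regular. Every residual of $L$ has a constant-space monitor over $(\Sigma,I)$ if and only if $L$ is $r$-bounded for some $r$.

**Example 3.1.** A standard example shows why residuals are needed. Let $a,b$ be independent and $L=(ab)^*(a^*+b^*)$. Then $[L]=\{a,b\}^*$ is regular, although matching $a^mb^m$ takes $m$ rounds. The residual $L_{\varepsilon,ab}=(ab)^*$ exposes the difficulty.

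### 3.1 From Context Bounds to Monitors

Residuals of an $r$-bounded language are $r$-bounded, so the next lemma gives one direction. The last paragraph of its proof is Hashiguchi's argument.

**Lemma 3.1.** If $L$ is regular and $r$-bounded, then $[L]$ has a deterministic automaton with at most $2^{(|X_L|2^{|\Sigma|})^R}$ states, where $R=r(2|\Sigma|+1)$.

*Proof.* Let $st\equiv w\in L$. Call an event of $w$ *past* if it comes from $s$, and *future* otherwise. A future event that precedes a past event in $w$ is independent of it.

Cut $w$ after the last past occurrence of each letter, and before the first future occurrence of each letter. This gives at most $2|\Sigma|+1$ segments. Suppose a segment contains a past letter $b$ and a future letter $c$. The first future $c$ is at or before the segment's first position, and the last past $b$ is at or after its last position. Hence $b$ and $c$ are independent.

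The past and future subsequences of each segment are therefore independent. We replace the segments one at a time by equivalent words with $r$ rounds, staying in $L$. We obtain
$$s_1t_1\cdots s_Rt_R\in L,\qquad s_1\cdots s_R\equiv s,\qquad t_1\cdots t_R\equiv t,$$
where $t_i$ and $s_j$ are independent for $i<j$.

For each factorization $s_1\cdots s_R\equiv s$, record the syntactic class and the set of letters of every $s_i$. Call the set of these records the *profile* of $s$. If $s'$ has the same profile, it has a factorization with the same record as the one above. Then $s'_1t_1\cdots s'_Rt_R$ lies in $L$ and is equivalent to $s't$. So words with equal profiles have the same continuations into $[L]$. Counting profiles gives the bound. ∎

### 3.2 From Monitors to Context Bounds

Assume that all the languages $[L_{x,y}]$ are regular. Take the product of their syntactic morphisms and of a morphism that separates $\varepsilon$ from all other words. This is a morphism $\psi$ onto a finite monoid $N$. It is constant on $\equiv$-classes, and it satisfies
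$$xwy\in L \text{ and } \psi(w)=\psi(w')\quad\Longrightarrow\quad xzy\in L \text{ for some } z\equiv w'. \tag{1}$$

Our plan is to split a witness into two halves, and to use (1) to move the split point separately in $u$ and in $v$. One half then holds a simpler part of $u$, and the other a simpler part of $v$. We first define "simpler".

For $a,b\in N$, write $a\sim b$ if each is a factor of the other. A *cut* of $u$ is a pair of words $(\alpha,\beta)$ with $\alpha\beta\equiv u$. Its *type* is $(\psi(\alpha),\psi(\beta))$. The cut is *deep* if $\psi(\alpha)\sim\psi(u)\sim\psi(\beta)$. Let $f(u)$ be the number of factors of $\psi(u)$ in $N$, and let $d(u)$ be the number of types of deep cuts of $u$. Define
$$\mu(u)=(|N|^2+1)f(u)+d(u).$$

**Lemma 3.2.**

1. If $u\equiv xu'y$, then $\mu(u')\le\mu(u)$. The inequality is strict if $\psi(u')\not\sim\psi(u)$.
2. If $u\neq\varepsilon$, every type of a deep cut of $u$ is realized by a cut $(\alpha,\beta)$ with $\mu(\alpha)<\mu(u)$, and also by one with $\mu(\beta)<\mu(u)$.

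The proof is in Appendix A. Since $\mu$ is bounded, the following lemma completes the proof of Theorem 3.1.

**Lemma 3.3.** Let $u,v$ be independent and $s=\mu(u)+\mu(v)$. If $xwy\in L$ for some $w\equiv uv$, then some such $w$ has $2^s$ rounds.

*Proof.* We use induction on $s$. If $u$ or $v$ is empty, one round suffices. Otherwise, note that every factorization of $w$ into two parts induces, by projection, a cut of $u$ and a cut of $v$.

*Case 1: no induced cut of $u$ is deep.* Let $w'$ be the longest prefix of $w$ whose $u$-part has image $\not\sim\psi(u)$. The empty prefix qualifies and $w$ does not. So $w=w'aw''$, where $a$ is a letter of $u$. The cut after $a$ is not deep, so the $u$-part of $w''$ also has image $\not\sim\psi(u)$. By Lemma 3.2(1), the induction hypothesis applies to both $w'$ and $w''$. We replace them in turn by words with $2^{s-1}$ rounds. The letter $a$ joins the first round of the second word.

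*Case 2: some factorization $w=w'w''$ induces a deep cut $(\alpha,\beta)$ of $u$.* Let $(\gamma,\delta)$ be the induced cut of $v$. Using Lemma 3.2, we change the two cuts without changing their types.

- If $\psi(\gamma)\sim\psi(v)\not\sim\psi(\delta)$, then $\mu(\delta)<\mu(v)$ already. We arrange that $\mu(\alpha)<\mu(u)$.
- Otherwise, either $\mu(\gamma)<\mu(v)$ already, or the cut of $v$ is deep and we arrange this. We also arrange that $\mu(\beta)<\mu(u)$.

Now $\mu(\alpha)+\mu(\gamma)<s$ and $\mu(\beta)+\mu(\delta)<s$. Moreover $\psi(\alpha\gamma)=\psi(w')$ and $\psi(\beta\delta)=\psi(w'')$.

By (1) and induction, there is $z'\equiv\alpha\gamma$ with $2^{s-1}$ rounds and $xz'w''y\in L$. The same argument in the frame $(xz',y)$ gives $z''\equiv\beta\delta$ with $2^{s-1}$ rounds and $xz'z''y\in L$. Finally, $z'z''\equiv\alpha\gamma\beta\delta\equiv uv$. ∎

## 4 Specifications that Enforce Lockstep

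We now remove the dependence on a particular concurrent alphabet.

**Definition 2 (Tests and Lockstep).** A *test* of length $m$ for $L\subseteq A^*$ consists of a frame $(x,y)$ and *steps* $a_1,b_1,\dots,a_m,b_m$, each carrying a word over $A$. A *schedule* is an ordering of the $2m$ steps that keeps the $a_i$ in order and the $b_i$ in order. It is *accepted* if the concatenation $w$ of the steps satisfies $xwy\in L$.

The schedule $a_1b_1\cdots a_mb_m$ is called *lockstep*. A test is *rigid* if it accepts lockstep and no other schedule. The language $L$ *enforces lockstep* if it has a rigid test of every length.

All words in a test can be replaced by their representatives in $X_L$.

**Example 4.1.** The language $(ab)^*$ enforces lockstep. A pattern language with $d$ letters has no rigid test of length $d+1$. Indeed, some pair $a_i,b_i$ contains none of the $d$ matched letters, and can be swapped.

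**Theorem 4.1.** The following are equivalent for a regular language $L$.

1. Every instance of $L$ has a constant-space monitor under every independence relation.
2. Every instance of $L$ over two threads with barriers has a constant-space monitor.
3. $L$ does not enforce lockstep.

*Proof.* $(1)\Rightarrow(2)$ is immediate.

$(2)\Rightarrow(3)$. Let $\Sigma=X_L\times\{0,1,2\}$. The letters $(z,1)$ and $(z,2)$ form two threads, and the letters $(z,0)$ are barriers. Put $h(z,i)=z$ and $K=h^{-1}(L)$. Given a frame $(x,y)$ over $\Sigma$, let $\hat x,\hat y\in X_L$ represent $h(x),h(y)$. Barriers cannot move, so
$$w\in[K_{x,y}]\iff(\hat x,0)\,w\,(\hat y,0)\in[K].$$
Thus every $[K_{x,y}]$ is regular, and $K$ is $r$-bounded for some $r$ by Theorem 3.1. A rigid test of length $r+1$, with its $a$-steps in thread 1 and its $b$-steps in thread 2, would contradict this.

$(3)\Rightarrow(1)$. Suppose $L$ has no rigid test of length $m$. We show that every instance $K=h^{-1}(L)$ is $(m+1)$-bounded, so that Lemma 3.1 applies.

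Let $u,v$ be independent. Among the words $w\equiv uv$ with $xwy\in K$, choose one with the fewest blocks, where a block is a maximal factor of $u$-letters or of $v$-letters. If $w$ has at least $2m+2$ blocks, it has consecutive blocks
$$u_1v_1\cdots u_mv_mu_{m+1}.$$
Form a test with $a_i=h(u_i)$ and $b_i=h(v_i)$, framed by the images of the rest of $xwy$. It accepts lockstep, so it accepts another schedule. Reordering the first $2m$ of these blocks accordingly gives another witness.

The $2m+1$ displayed blocks alternate only in their original order. So two of them have merged, contradicting minimality. Hence $w$ has at most $2m+1$ blocks, and therefore $m+1$ rounds. ∎

The proof also gives a synthesis procedure. Search for an $m$ with no rigid test over $X_L$. The search halts exactly when the conditions of the theorem hold. For any instance $K$, Lemma 3.1 then bounds the number of states needed for $[K]$. Its minimal automaton can thus be computed by deciding membership for finitely many words.

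## 5 A Dichotomy for Specification Formalisms

**Definition 3 (Formalisms).** A *formalism* is a class of regular languages, over all finite alphabets, that contains the generalized pattern languages and is closed under intersection, concatenation and instances. It is *tractable* if no member enforces lockstep.

We do not require closure under complement, which the generalized pattern languages lack.

**Complexity Assumptions.** The $k$-OV problem gives $k$ sets of $n$ Boolean vectors. It asks for one vector from each set such that, in every coordinate, at least one of them is $0$. Under SETH, for all $k\ge2$ and $\delta>0$ there is a $c$ such that $k$-OV in dimension $\lceil c\log n\rceil$ has no $O(n^{k-\delta})$ algorithm [Impagliazzo et al. 2001; Williams 2005]. We also use the unconditional fact that disjointness of two $d$-bit vectors needs $\Omega(d)$ bits of bounded-error randomized communication [Kalyanasundaram and Schnitger 1992].

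**Theorem 5.1 (Dichotomy).** Let $\mathcal F$ be a formalism.

1. If $\mathcal F$ is tractable, every member has a constant-space linear-time monitor under every independence relation.
2. Otherwise, for all $k\ge2$ and $\epsilon>0$, there is $K\in\mathcal F$ over an alphabet of $k$ threads with the following two properties. Any streaming algorithm for $[K]$ needs $\Omega(n)$ bits, even with randomization and a constant number of passes. Assuming SETH, no algorithm decides $[K]$ in time $O(n^{k-\epsilon})$.

*Proof.* Part 1 follows from Theorem 4.1. For part 2, let $L\in\mathcal F$ enforce lockstep, and assume $\epsilon<1$. As in Ang and Mathur's reduction, each thread lists a set of vectors and the specification selects one vector per thread. The difficulty is that we know nothing about $L$ except that it has rigid tests. We use these tests to impose precedences between threads, which form a cycle exactly when orthogonality fails.

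**Specification.** Let $c$ be the constant for $k$ and $\delta=\epsilon/2$. Exhaustive search finds a rigid test of length $m$ in time $O(m\,4^m|X_L|^{2m})$. Fix a constant $J$ so large that this time is $O(n)$ when $m=\lceil (c\log n)/J\rceil$.

Thread $i$ has the following letters, for all $z\in X_L$ and $1\le g\le J$:

- markers $\mathsf{open}_i(z)$ and $\mathsf{close}_i(z)$, forming sets $O_i$ and $C_i$;
- body letters $\mathsf{in}_{i,g}(z)$ and $\mathsf{out}_{i,g}(z)$.

Let $\Delta$ be the set of all body letters, and read thread indices cyclically. The morphism $h_{i,g}$ maps
$$\mathsf{open}_1(z),\quad\mathsf{close}_1(z),\quad\mathsf{out}_{i,g}(z),\quad\mathsf{in}_{i+1,g}(z)$$
to $z$, and erases all other letters. Define
$$K=\Sigma^*\cdot\Big(O_1^+\cdots O_k^+\,\Delta^*\,C_1^+\cdots C_k^+\ \cap\ \bigcap_{i,g}h_{i,g}^{-1}(L)\Big)\cdot\Sigma^*.$$
For $B\subseteq\Sigma$, the language $B^*$ is an instance of $\{\varepsilon\}$, and $B^+=B^*\cap\Sigma^*B\Sigma^*$. Hence $K\in\mathcal F$.

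**Reduction.** Given a $k$-OV input, pad its vectors with zeros to dimension $Jm$. Index the coordinates by pairs $(g,l)$ with $1\le g\le J$ and $1\le l\le m$. Compute a rigid test $x,y,a_1,b_1,\dots,a_m,b_m$ over $X_L$.

A vector of the $i$-th set becomes a block of thread $i$, starting with $\mathsf{open}_i(x)$ and ending with $\mathsf{close}_i(y)$. In between, each coordinate $(g,l)$, in lexicographic order, contributes
$$\mathsf{in}_{i,g}(b_l)\,\mathsf{out}_{i,g}(a_l)\ \text{ if its bit is }1,\qquad \mathsf{out}_{i,g}(a_l)\,\mathsf{in}_{i,g}(b_l)\ \text{ if its bit is }0.$$
Let $\sigma_i$ be the concatenation of the blocks of thread $i$, and let $\sigma=\sigma_1\cdots\sigma_k$.

**Correctness.** Suppose a reordering of $\sigma$ has a factor $w$ in the parenthesized language. The projection of $w$ on thread $i$ is a factor of $\sigma_i$ in $O_i^+\Delta^*C_i^+$, so it is exactly one block. This selects $k$ vectors.

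Each $h_{i,g}(w)$ is a schedule of the rigid test, framed by $x$ and $y$. It is accepted, so it is lockstep. Thus, at every coordinate, the $\mathsf{out}$ event of thread $i$ precedes the $\mathsf{in}$ event of thread $i+1$. If all $k$ bits of some coordinate were $1$, its events would satisfy
$$\mathsf{in}_1<\mathsf{out}_1<\mathsf{in}_2<\dots<\mathsf{out}_k<\mathsf{in}_1,$$
which is impossible. So the selected vectors are orthogonal.

Conversely, take $k$ orthogonal vectors. First run all blocks that precede theirs, and then their opening markers in thread order. Next process the coordinates in order. At each coordinate, choose a thread $i$ whose bit is $0$. Run its $\mathsf{out}$ event, then both events of each of the threads $i+1,\dots,i-1$, and finally its $\mathsf{in}$ event. Finish with the closing markers in thread order and the remaining blocks. This order respects every thread, and every $h_{i,g}$ sees lockstep. So $\sigma\in[K]$.

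**Time Complexity.** The word $\sigma$ is built in time $O(n\log n)$. An $O(|\sigma|^{k-\epsilon})$ algorithm would solve $k$-OV in time $O(n^{k-\epsilon/2})$, contradicting SETH.

**Space Complexity.** Take any $m$ and one vector per thread, with all-ones vectors in threads $3,\dots,k$. Then $|\sigma|=\Theta(m)$, and $\sigma\in[K]$ exactly when the first two vectors are disjoint. Two parties holding these vectors can simulate a streaming algorithm by exchanging its memory a constant number of times. The memory therefore has $\Omega(m)$ bits. ∎

The space bound needs fewer closure properties.

**Corollary 5.1.** If $L$ enforces lockstep, then some intersection of two instances of $L$, over two threads with barriers, needs $\Omega(n)$ bits of streaming space.

*Proof.* Take $k=2$, $J=1$ and one vector per thread. Keep only the markers of thread 1, make them barriers, and put them at the two ends of the execution. The argument above then applies to $h_{1,1}^{-1}(L)\cap h_{2,1}^{-1}(L)$. ∎

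## 6 Properties of Tractable Formalisms

### 6.1 Generating Tractable Formalisms

The *$i$-th round* of a test is the pair $a_i,b_i$. A *window* is an interval of rounds. It is itself a test, framed by the rest of the lockstep word.

**Definition 4 (Loose Sets).** A set of regular languages is *loose* if, for every list $L_1,\dots,L_j$ of its members, repetitions allowed, there is an $m$ with the following property. Any $j$ tests of length $m$, one for each $L_t$, that all accept lockstep also accept a common second schedule.

If $m$ has this property, so does every larger length, by passing to a window.

**Lemma 6.1.** A regular language $L$ belongs to a tractable formalism if and only if $\{L\}$ is loose.

*Proof.* Suppose looseness fails for $j$ copies of $L$. Over the alphabet $X_L^{\,j}$, intersect the $j$ instances given by the coordinate maps. This language enforces lockstep and belongs to every formalism containing $L$.

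For the converse, we check that a loose set stays loose when we add any of the following.

- *A commutative regular language.* A test that accepts lockstep accepts every schedule.
- *An instance, union or intersection of members.* A test for it that accepts lockstep is replaced by one or two such tests for those members.
- *A concatenation $K_1K_2$ of members.* In each test for it, fix a split of the lockstep word into words of $K_1$ and $K_2$. Long tests have a long common window with no split point inside. On that window, each such test becomes a test for $K_1$ or for $K_2$.

In each case a given list is transformed into one of finitely many lists, so a single $m$ suffices. Hence the closure of $\{L\}$ under all these additions is loose. It contains the generalized pattern languages, since $\varnothing$, $\{\varepsilon\}$, $\Sigma^*$ and $\Sigma^*a\Sigma^*$ are commutative. It is therefore a formalism, and the case $j=1$ shows that it is tractable. ∎

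**Phased Alphabets.** Both constructions below use an alphabet $A=A_1\uplus A_2$ with two *sides*, in which each letter has a *phase* in $\mathbb Z/P$ for some $P\ge2$. A word is *well phased* if, in its projection on each side, the phase increases by one from letter to letter. Let $\mathsf{Bad}$ be the set of all other words. A word with a factor in $\mathsf{Bad}$ is itself in $\mathsf{Bad}$. Let $\mathsf{Alt}$ be the set of *alternating* words, in which adjacent letters lie on different sides.

The next lemma, proved in Appendix B, limits what a long test over such an alphabet can do.

**Lemma 6.2.** For all $j$ and $s$ there is an $m$ such that the following holds. Take at most $j$ tests of length $m$ whose words $a_1b_1\cdots a_mb_m$ are alternating and well phased. Then there are $s$ disjoint windows, each of at least $s$ rounds, on which every test is of one of three kinds.

- *Inert:* rescheduling these windows never changes the sequence of sides.
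- *Fragile:* each window has a schedule that spells a word of $\mathsf{Bad}$.
- *Separated:* in each window, the $a$-steps use only one side and the $b$-steps only the other. Each side contributes at least $s$ letters, and each step has at most one letter.

### 6.2 No Largest Tractable Formalism

**Theorem 6.1.** There are two tractable formalisms that are not both contained in any tractable formalism.

*Proof.* Let $A=\{1,2\}\times\mathbb Z/2$, where the components are the side and the phase. The *first repetition* of a word is its first maximal one-sided factor of length at least two. Define
$$L_{\rm short}=\mathsf{Bad}\cup\mathsf{Alt}\cup\{w:\text{the first repetition of } w\text{ has length }2\},$$
$$L_{\rm long}=\mathsf{Bad}\cup\mathsf{Alt}\cup\{w:\text{the first repetition of } w\text{ has length}\ge3\}.$$
Their intersection is $\mathsf{Bad}\cup\mathsf{Alt}$. It enforces lockstep, by the tests $x=(2,0)$, $y=\varepsilon$, $a_i=(1,i)$, $b_i=(2,i)$. By Lemma 6.1, it remains to show that each of the two languages is loose.

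Take $j$ long tests for one of them, all accepting lockstep. In each lockstep word $w$, including its frame, we mark a few letters. If $w\in\mathsf{Bad}$, we mark two letters that witness this. Otherwise let $\pi$ be the longest alternating prefix of $w$. We mark its first two letters, its last two letters and the next two letters, as far as they exist.

Choose a long window containing no marked letter of any test. A test accepts every rescheduling of this window if $w\in\mathsf{Bad}$, or if the window contains no letter of $\pi$. In each remaining test, the window lies inside $\pi$, with at least two letters of $\pi$ before it and after it. These tests accept any rescheduling that preserves the sequence of sides.

*The language $L_{\rm long}$.* Apply Lemma 6.2 to the remaining tests, inside the chosen window, with $s=j+3$. In the first of the new windows, run all $a$-steps before all $b$-steps. Every separated test now has a first repetition of length at least three. Give each fragile test a later window of its own, and reschedule that window into $\mathsf{Bad}$. Inert tests keep their sequence of sides. So all tests accept.

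*The language $L_{\rm short}$.* Swap the two steps of one round of the chosen window. Consider a remaining test. We may assume that both steps are nonempty and that the new word is well phased, since otherwise the test accepts.

Suppose the two steps share a side. An earlier letter of that side exists, so comparing phases before and after the swap shows that both steps have an even number of letters on that side. Being alternating, both then also contain the other side, to which the same reasoning applies. Both steps thus have even length, and the sequence of sides is unchanged.

If the steps share no side, they are single letters. Up to symmetry, the sides $12\,12\,12$ become $12\,21\,12$. The first repetition then has length two. ∎

### 6.3 Undecidability of the Criterion

A *domino system* is a finite nonempty set $T$ with relations $H,V\subseteq T\times T$. A *tiling* is a map $\tau:\mathbb N^2\to T$ such that $(\tau(s,t),\tau(s+1,t))\in H$ and $(\tau(s,t),\tau(s,t+1))\in V$ for all $s,t$. Whether a tiling exists is undecidable [Berger 1966].

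A schedule can compare two threads at any offset, but it has no access to absolute positions. We therefore need an encoding that forces its own coordinates. Following Aanderaa and Lewis [1974], we use the valuations of an integer at two primes as coordinates. The next lemma is proved in Appendix B.

**Lemma 6.3.** Let $P=35^2$. From a domino system one can compute a finite set $\Gamma$ of colours, each with a *residue* in $\mathbb Z/P$, and a set of *legal* triples of colours. The residues in a legal triple sum to zero, and the following hold.

1. If a tiling exists, there is $c:\mathbb Z\setminus\{0\}\to\Gamma$ such that $c(n)$ has residue $n$, and $(c(n_1),c(n_2),c(n_3))$ is legal for all nonzero $n_1,n_2,n_3$ with sum zero.
2. Suppose $c_1,c_2,c_3:\mathbb Z\to\Gamma$ are such that $c_i(n)$ has residue $n$, and $(c_1(n_1),c_2(n_2),c_3(n_3))$ is legal whenever $n_1+n_2+n_3=0$. Then a tiling exists.

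**Theorem 6.2.** From a domino system one can compute a regular language $L$ that enforces lockstep if a tiling exists, and belongs to a tractable formalism otherwise. Hence the conditions of Theorem 4.1 are undecidable, and so is the question of whether a regular language belongs to a tractable formalism.

*Proof.* Let $A_i=\{i\}\times\Gamma$. The phase of $(1,\gamma)$ is the residue of $\gamma$, and the phase of $(2,\gamma)$ is its negative. An alternating word is *consistent* if some colour $\gamma_3$ makes $(\gamma_1,\gamma_2,\gamma_3)$ legal for all its factors $(1,\gamma_1)(2,\gamma_2)$. Let $\mathsf{Err}$ be the regular set of words with an inconsistent alternating factor. Put
$$L=\mathsf{Bad}\cup\mathsf{Alt}\cup\mathsf{Err}.$$

**A tiling exists.** With $c$ from Lemma 6.3(1), take
$$x=(2,c(m+1)),\quad y=\varepsilon,\quad a_i=(1,c(i)),\quad b_i=(2,c(m+1-i)).$$
Every schedule is well phased. Within an alternating factor, all pairs $(1,c(n_1))(2,c(n_2))$ have the same positive sum $n_1+n_2$. So the colour $c(-n_1-n_2)$ shows that the factor is consistent. A schedule is therefore accepted only if its framed word alternates, and the test is rigid.

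**No tiling exists.** We claim that for some $s_0$, any two well-phased words $u\in A_1^*$ and $v\in A_2^*$ of length at least $s_0$ have an interleaving in $\mathsf{Err}$.

Suppose not. By compactness there are $c_1,c_2:\mathbb Z\to\Gamma$, with $c_i(n)$ of residue $n$, such that no finite factors of the sequences $(1,c_1(n))_{n\in\mathbb Z}$ and $(2,c_2(-n))_{n\in\mathbb Z}$ have an interleaving in $\mathsf{Err}$. Fix $z\in\mathbb Z$. The product of the pairs $(1,c_1(n))(2,c_2(-z-n))$ over any finite interval of values $n$ is then consistent. Since $\Gamma$ is finite, one colour $c_3(z)$ works for all $n$, and it has residue $z$. Lemma 6.3(2) now gives a tiling, a contradiction.

We show that $\{L\}$ is loose. Take $j$ long tests that accept lockstep, and mark letters in each lockstep word $w$. If $w\in\mathsf{Bad}$, mark two letters that witness this. If $w\in\mathsf{Err}\setminus\mathsf{Bad}$, fix an inconsistent alternating factor. Mark its endpoints and, for each colour, a two-letter factor of it that excludes this colour.

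Choose a long unmarked window. A test accepts every rescheduling of it if $w\in\mathsf{Bad}$, or if $w$ has a fixed factor and the window contains none of its letters. In each remaining test, the window is alternating and well phased. These tests accept any rescheduling that preserves the sequence of sides.

Apply Lemma 6.2 to the remaining tests, inside this window, with $s=s_0+j+2$. Give each test that is not inert a window of its own. For a fragile test, reschedule that window into $\mathsf{Bad}$. For a separated test, every interleaving of the two sides is realized by a schedule, so by the claim we can reschedule it into $\mathsf{Err}$. These tests accept regardless of the other windows, and inert tests accept in any case. Rescheduling one spare window ensures that the result differs from lockstep. Lemma 6.1 completes the proof. ∎

## 7 Related Work

The closest work is that of Ang and Mathur [2024a], who established the two behaviours in Theorem 5.1 for pattern languages and for star-free languages. Their lower bound uses one explicit language for each $k$. Ours holds inside every formalism that is not tractable, with a language that also depends on $\epsilon$. Later work changes the space of reorderings, through strong trace prefixes [Ang and Mathur 2024b] or bounded slicing [Farzan and Mathur 2026]. Bounded slicing gives constant-space monitors for all regular languages, but no fixed bound covers all of trace equivalence.

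Regularity of trace closures is a classical subject. Ochmański [1985] described the recognizable trace languages by star-connected expressions. Sakarovitch [1992] showed that regularity of $[L]$ is undecidable in general. That result concerns one language over one concurrent alphabet, whereas Theorem 6.2 must control all instances and their intersections. Hashiguchi [1991] showed that finite rank implies a regular closure; see also Maarand and Uustalu [2019]. Theorem 3.1 gives a converse once residuals are included.

Known classes with regular closures include alphabetic pattern constraints [Bouajjani et al. 2001] and polynomials of commutative languages [Cécé et al. 2008]. Both lie in every formalism constructed in Lemma 6.1. Cano et al. [2013] showed that the largest positive variety omitting $(ab)^*$ is closed under total commutation, but does not have regular closures under all partial commutations.

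Amarilli and Paperman [2018] study linearizations of arbitrary partial orders under regular constraints, and also use atomic multi-letter events. They prove an NL versus NP-complete dichotomy for counter-free semiautomata, in a setting closed under complement. Our dichotomy assumes neither counter-freeness nor closure under complement. The device of adding an ideal of easily reached words to a hard language, as we do with $\mathsf{Bad}$, appears in their work and in that of Cano et al.

The two-prime encoding of tilings is due to Aanderaa and Lewis [1974], and was also used by Greenfeld and Tao [2023]. We prove the version with legal triples because our argument needs every inconsistency to be witnessed by boundedly many letters.

## 8 Conclusions

Over fixed finite alphabets, lockstep is the only obstruction to constant-space predictive monitoring of all instances of a regular specification. A formalism containing one such obstruction already needs linear streaming space and, under SETH, has the same time exponent as the class of all regular languages.

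The monitors of Lemma 3.1 can be very large, and we have not implemented them. It remains open which tractable formalisms admit vector clock algorithms whose cost per event is independent of the number of variables and locks. It is also open whether the language in Theorem 5.1(2) can always be chosen independently of $\epsilon$.

## A Proofs from Section 3

*Proof of Lemma 3.2.* We use the standard stability property of finite monoids: if $ab\sim a$ then $a\in abN$, and if $ab\sim b$ then $b\in Nab$.

(1) If $\psi(u')\not\sim\psi(u)$, then $f(u')<f(u)$. Since $d(u')\le|N|^2$, we get $\mu(u')<\mu(u)$.

Otherwise $f(u')=f(u)$. Every deep cut $(\alpha,\beta)$ of $u'$ gives a deep cut $(x\alpha,\beta y)$ of $u$. On types, this is the map
$$(a,b)\mapsto(\psi(x)a,\ b\psi(y)).$$
We show that it is injective. Put $e=\psi(u')$. As $\psi(x)e\sim e$, there is a $c$ with $c\psi(x)e=e$. For the type $(a,b)$ of any deep cut of $u'$, we have $ab=e\sim a$, so $a\in eN$. Hence $c\psi(x)a=a$, which recovers $a$ from its image. The argument for $b$ is symmetric. Thus $d(u')\le d(u)$.

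(2) Among the cuts of the given type, choose $(\alpha,\beta)$ with $\beta$ shortest. By the proof of (1), the types of deep cuts of $\beta$ inject into those of $u$. A deep cut $(\gamma,\delta)$ of $\beta$ has $\gamma\ne\varepsilon$, because $\psi(\varepsilon)\not\sim\psi(u)$. So $\delta$ is shorter than $\beta$, and the cut $(\alpha\gamma,\delta)$ does not have the given type. The injection misses that type, and therefore $\mu(\beta)<\mu(u)$. Choosing $\alpha$ shortest gives the other statement. ∎

## B Proofs from Section 6

*Proof of Lemma 6.2.* Colour each window by recording, for every test, the sides used by its $a$-steps, the sides used by its $b$-steps, and whether some schedule of it spells a word of $\mathsf{Bad}$. Apply Ramsey's theorem to pairs of endpoints. For large $m$, there are $s^2+1$ consecutive windows such that all unions of consecutive ones have the same colour. Set the first aside, and merge the others into $s$ groups of $s$. These groups are the required windows.

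Consider a test that is not fragile. If all its $a$-steps or all its $b$-steps in these windows are empty, it is inert. Otherwise, if the two kinds of steps share no side, it is separated, because a one-sided alternating word has at most one letter.

Suppose finally that both kinds use side $i$. Let $W$ be a group, and let $W'$ be the Ramsey window just before it. Then $W'$ contains a letter of side $i$, and every schedule of $W'\cup W$ is well phased. Let $b$ be the first $b$-step of $W$ with a letter of side $i$. After $W'$, we may run any initial sequence of the $a$-steps of $W$ before $b$, and the phase of that letter must fit each time. So every $a$-step of $W$ has a multiple of $P$ letters on side $i$. By symmetry, so does every $b$-step.

Hence some $a$-step and some $b$-step each have at least two letters of side $i$. Being alternating, they also contain the other side, and the same argument applies to that side. In any step, the two counts are multiples of $P$ and differ by at most one, so they are equal. All steps of $W$ thus have even length, and the nonempty ones start on the same side. The test is inert. ∎

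*Proof of Lemma 6.3.* A colour consists of a residue $r\in\mathbb Z/P$, a tile in $T$, and, for each $p\in\{5,7\}$, a *parity* in $\mathbb Z/2$ and a *value* in $(\mathbb Z/p^2)^\times$. If $p\nmid r$, we require parity $0$ and value $r\bmod p^2$.

We define the *shift* of a triple $(\gamma_1,\gamma_2,\gamma_3)$ at $p$ in two cases, and leave it undefined otherwise.

- It is $0$ if $\gamma_1,\gamma_2$ have the same parity and $\gamma_3$ has the other one.
- It is $1$ if $\gamma_1,\gamma_3$ have the same parity, $\gamma_2$ has the other one, and the values of $\gamma_1,\gamma_3$ sum to $pt$ with $p\nmid t$.

A triple is *legal* if its residues sum to zero and the following rules hold, the first two at both primes.

- **(R1)** If the three values sum to zero modulo $p$, they sum to zero modulo $p^2$.
- **(R2)** Suppose two of the colours have parity $g$ and values $\alpha,\beta$ with $\alpha+\beta=pt$ and $p\nmid t$. Then the remaining colour has either parity $g$ and value $\equiv\pm\alpha$, or parity $g+1$ and value $\equiv-t$, modulo $p$.
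- **(R3)** If the shifts at $(5,7)$ are $(0,0)$, then $\gamma_1$ and $\gamma_2$ have the same tile. If they are $(1,0)$, this pair of tiles is in $H$. If they are $(0,1)$, it is in $V$.

**Part 1.** Let $\tau$ be a tiling, and let $\nu_p$ be the $p$-adic valuation. Give $c(n)$ the residue $n$, the tile $\tau(\nu_5(n),\nu_7(n))$, the parities $\nu_p(n)\bmod2$ and the values $n/p^{\nu_p(n)}\bmod p^2$.

For three nonzero integers with sum zero, there are two cases at each prime. Either all valuations are equal, and the values sum to zero modulo $p^2$. Or two valuations are equal and the third is larger, and the values of the first two cancel modulo $p$. In the second case the premise of (R1) fails, so (R1) holds.

In (R2), the second alternative holds if the two valuations are equal, and the first holds if they differ. Finally, when exactly two parities agree, the corresponding valuations are the two equal ones. So a defined shift equals $\nu_p(n_2)-\nu_p(n_1)$, which gives (R3).

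**Part 2: recovering the valuations.** Fix $p$. An *origin* is a triple of integers $(o_1,o_2,o_3)$ with sum zero. It is *good at level $j$* if there is a unit $\lambda$ modulo $p^2$ such that $c_i(o_i+p^jn)$ has parity $j$ and value $\lambda n$, for all $i$ and all $n$ prime to $p$. This depends only on the origin modulo $p^{j+2}$. The origin $(0,0,0)$ is good at level $0$.

Suppose an origin is good at level $j$. We find one that is congruent to it modulo $p^{j+2}$ and good at level $j+1$. For $p\nmid n$ and $a\in\{1,2\}$, apply (R2) at the points
$$o_1+p^ja,\qquad o_2-p^j(a+pn),\qquad o_3+p^{j+1}n.$$
The first alternative cannot hold for both choices of $a$, since $\pm1\not\equiv\pm2\pmod p$. So the third colour has parity $j+1$ and value $\equiv\lambda n\pmod p$. By symmetry, each $c_i(o_i+p^{j+1}n)$ has parity $j+1$ and value $\lambda n+pf_i(n)$, for some $f_i(n)\in\mathbb Z/p$. By (R1),
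$$f_1(n_1)+f_2(n_2)+f_3(n_3)=0 \tag{2}$$
whenever $n_1,n_2,n_3$ are prime to $p$ and have sum zero.

Let $i\ne i'$, and let $n$, $n+t$, $n'$, $n'+t$ and $n+n'+t$ be prime to $p$. Two applications of (2), with remaining argument $-n-n'-t$, give
$$f_i(n+t)-f_i(n)=f_{i'}(n'+t)-f_{i'}(n').$$
For a fixed $t$, any two admissible choices of $(i,n)$ can be compared with a common $(i',n')$. Indeed, $i'$ must avoid at most two of three indices, and $n'$ at most four of $p\ge5$ residues. So the difference is a function $D(t)$ of $t$ alone.

Choosing $n$ with $n$, $n+t$ and $n+t+t'$ prime to $p$ shows that $D(t+t')=D(t)+D(t')$. Hence $f_i(n)=\kappa n+e_i$ for some constants $\kappa$ and $e_i$. Equation (2) gives $e_1+e_2+e_3=0$.

Choose integers $k_i$ with sum zero and $\lambda k_i\equiv e_i\pmod p$. The origin with entries $o_i-p^{j+2}k_i$ is good at level $j+1$, with unit $\lambda+p\kappa$. By induction, for every $\ell$ some origin is good at all levels up to $\ell+1$. By the Chinese remainder theorem, one origin serves both primes.

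**Part 2: recovering the tiling.** Fix such an origin. For $0\le s,t\le\ell+1$, choose an integer $n_{s,t}$ congruent to $5^s$ modulo $5^{\ell+3}$ and to $7^t$ modulo $7^{\ell+3}$. For $s,t\le\ell$, let $\tau(s,t)$ be the tile of $c_1(o_1+n_{s,t})$. Let $\tau'(s,t)$ be the tile of $c_2(o_2+n_{s+1,t+1}-n_{s,t})$.

Consider the legal triple whose first two points define $\tau(s,t)$ and $\tau'(s',t')$. Modulo $5^{\ell+3}$, its offsets from the origin are
$$5^s,\qquad 4\cdot5^{s'},\qquad -5^s-4\cdot5^{s'}.$$
If $s'=s$, the valuations are $s,s,s+1$, so the shift at $5$ is $0$. If $s'=s+1$, they are $s,s+1,s$, and the first and third values sum to $-20\lambda$, where $\lambda$ is the unit of level $s$. So the shift is $1$. The same computation applies at $7$, with $t$ and $t'$.

By (R3), $\tau=\tau'$, and $\tau$ respects $H$ and $V$ on $\{0,\dots,\ell\}^2$. Since $\ell$ is arbitrary, compactness gives a tiling of $\mathbb N^2$. ∎
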